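\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Unbiased Robust Tests for the Equality of Two Normal Means: Optimal Power and a Hellinger Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing two treatments through their mean responses is among the commonest tasks of applied statistics. The two sample $t$-test is the standard tool, and under normality with a common variance it is the most powerful unbiased test. In this paper we ask what becomes of this optimality theory in the presence of outliers. We consider tests that are unbiased at the normal model and keep their level when any $k$ observations are replaced by arbitrary values that do not depend on the other observations. We give an explicit power envelope for such tests, valid for all sample sizes and asymptotically attained for fixed $k$. Protection against one outlier is asymptotically free, while protection against two moves the outer $5\%$ critical value from $1.96$ to $2.80$. When $k$ grows but is a vanishing fraction of each sample, the smallest detectable noncentrality is asymptotically $\sqrt{2k}$. For a fixed fraction $\eps$ of outliers we find the exact detection boundary of distribution-free tests, when subjects are allocated independently with known probabilities. With a fair coin, two distributions can be told apart from clean data if their squared Hellinger distance exceeds $\eps$, and cannot if it is below $\eps$. Without unbiasedness the boundary is given by the total variation distance. The optimal tests are randomized, and for many outliers they are built from Blaschke products.
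\end{abstract}

\noindent\underline{\textbf{keywords and phrases}}: Robustness, Unbiased Tests, Hellinger Distance, Hypothesis Testing.

\section{Introduction: Motivation and Background}

An investigator who compares two treatments expects two guarantees from a test of level $\alpha$. If the treatments are equivalent, a difference should be declared with probability at most $\alpha$. If they are not, it should be declared with probability at least $\alpha$. Classical theory looks for the most powerful test with both properties. In practice a few records are often grossly wrong, and the investigator would like the first guarantee to survive them.

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $\mathcal N(\mu_1,\sigma^2)$ and $\mathcal N(\mu_2,\sigma^2)$, with all three parameters unknown. The problem is to test
\begin{equation}\label{hyp}
H_0:\mu_1=\mu_2\quad\text{against}\quad H_1:\mu_1\ne\mu_2
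\end{equation}
at a fixed level $\alpha\in(0,1)$. We write
\[
N=n_1+n_2,\qquad \Delta=\frac{\mu_1-\mu_2}{\sigma},\qquad \delta=\Delta\sqrt{\frac{n_1n_2}{N}},
\]
so that $\delta$ is the noncentrality parameter of the $t$-statistic. Basu et al.\ (2015) start from the tension between two facts: the $t$-test is uniformly most powerful unbiased, and one outlier can reverse its decision. They propose tests based on the density power divergence (DPD) of Basu et al.\ (1998). These tests are calibrated to have asymptotic level $\alpha$ at the model, and in simulations they stay near that level under contamination. This raises a natural question. Can a test have level $\alpha$ at the model and keep it exactly, whatever the outliers are, and how powerful can it then be?

Existing theory addresses different questions. The minimax tests of Huber (1965) and Huber and Strassen (1973) spend their level at a least favourable contaminated distribution, and are conservative at the model. So are the robust sign tests of Yohai and Zamar (2004). The permutation tests of Lambert (1985) are exact when both samples have the same distribution, which fails when only one is contaminated. Other work treats shrinking neighbourhoods (Rieder, 1978), breakdown (He et al., 1990; Ke and Avella Medina, 2026), or rates and sample complexity (Chen et al., 2016; Vallinayagam et al., 2026). To our knowledge, the optimal power of tests that are both unbiased at the model and valid under outliers has not been determined.

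In this paper we determine it asymptotically for problem (\ref{hyp}) when the number $k$ of outliers is fixed. We also find the sharp detection boundary $\delta^2=2k$ when $k$ grows more slowly than the sample sizes. For a positive fraction of outliers we find the exact boundary in the distribution-free problem with random allocation. Under equal allocation probabilities it is the squared Hellinger distance. This distance has long been used to construct robust procedures (Beran, 1977; Simpson, 1989). Here it is the largest fraction of outliers against which a consistent unbiased test can protect its level.

\bigskip
\noindent\textbf{Example 1 (Cloth Manufacturing data)}: In the first example of Basu et al.\ (2015), two mills are compared on $22$ measurements each. Three values are marked as outliers, and deleting them moves the $p$-value of the $t$-test from $0.3428$ to $0.0308$. Suppose that one asks in advance for an unbiased $5\%$ test that remains valid under three outliers. At a difference of one standard deviation the $t$-test has power about $0.90$. Theorem \ref{T2} shows that no test with the requested properties has power above $0.70$, even on clean data.

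\bigskip
Section \ref{S2} introduces the class of tests and derives its power envelope. Section \ref{S3} gives the detection boundaries for many outliers. Numerical values appear in Section \ref{S4} and concluding remarks in Section \ref{S5}. The longer proofs are collected in the Appendix.

\section{Unbiased Robust Tests: The Power Envelope}\label{S2}

Denote the observations by $V_1,\dots,V_N$. A test is a measurable function $\varphi$ of them with values in $[0,1]$. A \emph{$k$-contamination} of a product distribution is obtained by fixing at most $k$ of the observations at arbitrary values and leaving the others unchanged. The test knows neither the positions nor the values. By averaging, this covers random outliers that are independent of the clean observations.

Let $\U_k$ be the class of tests of (\ref{hyp}) such that
\begin{itemize}
\item[(V)] $E\varphi\le\alpha$ under every $k$-contamination of every null distribution;
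\item[(U)] $E\varphi\ge\alpha$ under every uncontaminated alternative.
\end{itemize}
The $t$-test is uniformly most powerful in $\U_0$.

We call $\varphi$ \emph{$k$-exact} under a product distribution $P$ if $E_P(\varphi\mid V_i,\,i\in J)=\alpha$ almost surely whenever $|J|\le k$. For Boolean functions this property is known as correlation immunity or resilience (Siegenthaler, 1984; Chor et al., 1985).

\begin{lemma}\label{L1}
If $E_P\varphi=\alpha$ and $E\varphi\le\alpha$ under every $k$-contamination of $P$, then $\varphi$ is $k$-exact under $P$. In particular, every test in $\U_k$ is $k$-exact under every null distribution.
\end{lemma}

\begin{proof}
The conditional expectation is at most $\alpha$ and has mean $\alpha$. For $\varphi\in\U_k$, conditions (V) and (U) and the continuity of the power function give $E_P\varphi=\alpha$.
\end{proof}

The outliers cannot be allowed to depend on the clean values. Otherwise one could replace $V_i$ by an independent copy whenever this increases $\varphi$. A valid test with $E_P\varphi=\alpha$ would then be unaffected by resampling any coordinate, and hence constant. Nor can (U) be extended to contaminated alternatives, as the first theorem shows.

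\begin{theorem}\label{T1}
Suppose that $E\varphi\le\alpha$ under every uncontaminated null distribution, and $E\varphi\ge\alpha$ under every $1$-contamination of every alternative. Then $E\varphi=\alpha$ under every uncontaminated $(\mu_1,\mu_2,\sigma)$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Thus every test with nontrivial power can be masked by one outlier at some alternative. We now describe the best power in $\U_k$. Throughout, $Z$ is standard normal and $s=\lfloor k/2\rfloor$.

\begin{theorem}\label{T2}
There are numbers $0<c_0<\dots<c_s$ such that the set
\[
\C_k=\Big\{z:\prod_{i=0}^s(z^2-c_i^2)>0\Big\}
\]
satisfies
\begin{equation}\label{mom}
E\big[(\one_{\C_k}(Z)-\alpha)Z^{j}\big]=0,\qquad j=0,1,\dots,2s+1.
\end{equation}
Put $\pi_k(\delta)=P(Z+\delta\in\C_k)$.
\begin{itemize}
\item[(a)] For all $n_1,n_2,k$, every $\varphi\in\U_k$ has power at most $\pi_k(\delta)$ at every uncontaminated alternative.
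\item[(b)] Let $k$ be fixed and $\min(n_1,n_2)\to\infty$. There are tests in $\U_k$ for which $E\varphi-\pi_k(\delta)\to0$, uniformly over all $(\mu_1,\mu_2,\sigma)$ and all $k$-contaminations.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The tests in (b) are therefore asymptotically uniformly most powerful in $\U_k$. The set $\C_k$ is a principal solution of Markov's moment problem (Krein and Nudel'man, 1977). For $k\le1$ it is the usual region $|z|>z_{\alpha/2}$. For $k=2,3$ it is $\{|z|<c_0\}\cup\{|z|>c_1\}$, so that the optimal test also rejects when the observed difference is very small. Comparable anomalies of similar and unbiased tests are known in other problems (Linnik, 1968; Perlman and Wu, 1999).

By (\ref{mom}), $\pi_2(\delta)=\alpha+O(\delta^4)$. The $t$-test and the DPD tests have limiting power of the form $P(|Z+c\delta|>z_{\alpha/2})$ with $c>0$, which exceeds $\pi_2(\delta)$ for small $\delta\neq0$. In large samples they therefore lie outside $\U_2$, even with exact critical values. The violation may be numerically small, since the theorem concerns exact guarantees.

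\section{The Detection Boundary under Many Outliers}\label{S3}

Two lemmas give the two sides of the boundary. The first bounds the power of any $k$-exact test. Its proof squares a truncated orthogonal expansion, a device familiar from coding theory. For fair coins it leads to the curve traced by the extreme zeros of Krawtchouk polynomials, as in Tiet\"av\"ainen (1990).

\begin{lemma}\label{L2}
Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$, where $Q_i\ll P_i$ and $dQ_i/dP_i\ge\psi_i^2$ for functions $\psi_i\ge0$. Let $D_1,\dots,D_N$ be independent, with $D_i$ equal to $0$, $1$, $2$ with respective probabilities
\[
(E_{P_i}\psi_i)^2,\qquad 1-E_{P_i}\psi_i^2,\qquad \operatorname{Var}_{P_i}\psi_i .
\]
If $\varphi$ is $k$-exact under $P$, then $|E_Q\varphi-\alpha|\le\Pr(\sum_iD_i>k)^{1/2}$.
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

The second lemma constructs $k$-exact tests. Fix an infinitely differentiable function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given scores $b_1,\dots,b_n\in(-1,1)$, expand the Blaschke product
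\[
B(z)=\prod_{i=1}^n\frac{z+b_i}{1+b_iz}=\sum_{j\ge0}a_jz^j .
\]
For a width $v>0$ define
\begin{equation}\label{W}
W(b)=\sum_{j\ge0}\chi\Big(\frac{n-j-s}{v}\Big)a_j,\qquad
\Gamma(b)=\sum_{i=1}^ng(b_i),\qquad g(x)=\frac{2x}{1+x}.
\end{equation}
The choice of $B$ was suggested by the duality for extremal analytic discs in convex domains (Lempert, 1981), although no result of that theory is used.

\begin{lemma}\label{L3}
Suppose that $|b_i|\le b_*<1$ for all $i$.
\begin{itemize}
\item[(a)] If the $b_i$ are independent random variables and all but at most $s$ of them have mean zero, then $EW(b)=0$.
\item[(b)] For all values of the scores,
\[
\Big|W(b)-\chi\Big(\frac{\Gamma(b)-s}{v}\Big)\Big|\le\frac{Cn}{v^3},
\]
where $C$ depends only on $b_*$ and $\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

Thus a smoothed threshold rule based on the sum $\Gamma$ can be made exactly insensitive to $s$ outliers by a uniformly small correction. In the next two theorems the limits given by the two lemmas coincide.

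\begin{theorem}\label{T3}
Consider problem (\ref{hyp}) and let $\eta>0$.
\begin{itemize}
\item[(a)] For all $n_1,n_2,k$, the power of every $\varphi\in\U_k$ at an uncontaminated alternative is at most
\[
\alpha+\Pr\{\mathrm{Poisson}(\delta^2/4)>k/2\}^{1/2}.
\]
In particular, it tends to $\alpha$ if $k\to\infty$ and $\delta^2\le(2-\eta)k$.
\item[(b)] There is $\eps_0=\eps_0(\eta)>0$ with the following property. If $k\to\infty$ and $k\le\eps_0\min(n_1,n_2)$, there are tests in $\U_k$ for which $E\varphi\to1$, uniformly over all alternatives with $\delta^2\ge(2+\eta)k$ and all their $k$-contaminations.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

This cost is due to unbiasedness. A test that satisfies (V) alone is obtained by widening the sign test interval for each mean by $k$ order statistics and rejecting when the intervals are disjoint. For comparable sample sizes and small $k/N$, it needs only $|\delta|$ of order $1+k/\sqrt N$.

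We next allow a positive fraction of outliers, in a trial with independent random allocation. An observation is now a pair $V_i=(A_i,U_i)$, where $A_i\in\{1,2\}$ is the arm and $U_i\in\mathbb R$ is the response. The pairs are independent and identically distributed. Under the null hypothesis $A_i$ is independent of $U_i$ and equals $j$ with known probability $w_j\in(0,1)$, and the law of $U_i$ is arbitrary. A contamination may change both components of a pair.

For a law $Q$ of $(A,U)$ define
\begin{equation}\label{H}
\HH_w(Q)=\sup_bE_Q\,\frac{2b(A,U)}{1+b(A,U)},
\end{equation}
where $b$ runs over the measurable functions with $|b|\le1$ and $w_1b(1,u)+w_2b(2,u)=0$ for all $u$, and $g(-1)=-\infty$. The functional $\HH_w$ is convex and takes values in $[0,1]$. To allow for outliers under the alternative as well, put
\[
\HH_w(Q;\eps')=\inf_R\HH_w\big((1-\eps')Q+\eps'R\big),
\]
where $R$ runs over all laws of $(A,U)$.

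\begin{theorem}\label{T4}
In the random allocation model let $k=\lfloor\eps N\rfloor$ and $k'=\lfloor\eps'N\rfloor$, where $\eps\in(0,1)$ and $\eps'\in[0,1)$. Let $\beta_N(Q,\eps')$ be the infimum of $E\varphi_N$ over the $k'$-contaminations of $Q^N$.
\begin{itemize}
\item[(a)] Suppose that $E\varphi_N=\alpha$ under every null distribution, and $E\varphi_N\le\alpha$ under all their $k$-contaminations. If $\HH_w(Q;\eps')<\eps$, then $\limsup_N\beta_N(Q,\eps')\le\alpha$.
\item[(b)] There is a sequence of tests, depending only on $w$, $\eps$ and $\alpha$, such that $E\varphi_N=\alpha$ under every $k$-contamination of every null distribution, $E\varphi_N\ge\alpha$ under every $Q^N$, and $\beta_N(Q,\eps')\to1$ for all $Q$ and $\eps'$ with $\HH_w(Q;\eps')>\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

By continuity, part (a) applies to every unbiased test that is valid under $k$ outliers.

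\begin{corollary}\label{C1}
Let $w_1=w_2=1/2$ and $\eps'=0$, and let the responses in the two arms have densities $f_1$ and $f_2$. The boundary in Theorem \ref{T4} is
\[
1-\int\sqrt{f_1f_2}=\eps .
\]
For normal responses with a common variance it is $\Delta^2=-8\log(1-\eps)$.
\end{corollary}

\begin{proof}
Here $b(2,u)=-b(1,u)$. With $r(u)=(1-b(1,u))/(1+b(1,u))$, the expectation in (\ref{H}) is $1-\frac12\int(f_1r+f_2/r)$. It is largest at $r=\sqrt{f_2/f_1}$. For the two normal densities, $\int\sqrt{f_1f_2}=e^{-\Delta^2/8}$.
\end{proof}

If only validity is required, the boundary is $d=\eps$, where $d=1-\int\min(f_1,f_2)$ is the total variation distance. Indeed, count the subjects who are not in the arm with the larger density at their response, breaking ties in favour of arm 1. Under a contaminated null this count is stochastically at least binomial$(N-k,1/2)$, while under the alternative it is about $N(1-d)/2$. Conversely, the alternative is a mixture of a null law and another law with weight $d$. Unbiasedness therefore replaces total variation by squared Hellinger distance.

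For fixed equal sample sizes we obtain two close bounds.

\begin{corollary}\label{C2}
In problem (\ref{hyp}) let $n_1=n_2\to\infty$ and $k=\lfloor\eps N\rfloor$ with $0<\eps<1/2$. At uncontaminated alternatives, every sequence of tests in $\U_k$ has limiting power $\alpha$ if $\Delta^2<-16\log(1-\eps/2)$. One such sequence has limiting power one whenever $\Delta^2>-4\log(1-2\eps)$.
\end{corollary}

\begin{proof}
Apply Lemmas \ref{L1} and \ref{L2} with null mean $(\mu_1+\mu_2)/2$ and $\psi_i^2=dQ_i/dP_i$. Then $ED_i=2(1-e^{-\Delta^2/16})$, and the first claim follows from the law of large numbers. For the second, let $A_i$ record the sign of $X_i-Y_i$ and let $U_i=|X_i-Y_i|$. Under $H_0$ these $N/2$ pairs follow the null model with a fair coin, and at most a fraction $2\eps$ of them are contaminated. Under the alternative, the maximization in Corollary \ref{C1} gives $\HH_w=1-e^{-\Delta^2/4}$. Now use Theorem \ref{T4}(b).
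\end{proof}

\section{Numerical Studies}\label{S4}

The values below are evaluations of the preceding formulas. No proof depends on them.

\subsection{A Fixed Number of Outliers}

Table \ref{tab1} gives the envelope for $\alpha=0.05$. For $k=2,3$ the equations (\ref{mom}) reduce to $P(Z\in\C_k)=\alpha$ and $c_0e^{-c_0^2/2}=c_1e^{-c_1^2/2}$. Power $0.80$ requires $\delta=2.80$ when $k\le1$ and $\delta=3.64$ when $k=2$. Exact protection against two outliers thus takes about $69\%$ more observations, however large the study is.

\begin{table}[ht]
\caption{The optimal region and the envelope $\pi_k(\delta)$ for $\alpha=0.05$.}\label{tab1}
\begin{center}
\begin{tabular}{llcccc}\hline
$k$ & $\C_k$ & $\delta=1$ & $\delta=2$ & $\delta=3$ & $\delta=4$\\ \hline
$0,1$ & $|z|>1.96$ & 0.17 & 0.52 & 0.85 & 0.98\\
$2,3$ & $|z|<0.056$ or $|z|>2.80$ & 0.06 & 0.22 & 0.58 & 0.89\\
$4,5$ & $0.87<|z|<0.97$ or $|z|>3.43$ & 0.05 & 0.10 & 0.34 & 0.72\\ \hline
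\end{tabular}
\end{center}
\end{table}

\subsection{Comparison with Conservative Robust Tests}

Table \ref{tab2} gives the critical value of $|\Delta|$ for uncontaminated normal alternatives. The first two rows refer to distribution-free tests under allocation by a fair coin. The last two are the bounds of Corollary \ref{C2}, which differ by about $2\%$ at $\eps=0.05$.

\begin{table}[ht]
\caption{Critical effect sizes when the level is protected against a fraction $\eps$ of outliers.}\label{tab2}
\begin{center}
\begin{tabular}{lcccc}\hline
 & $\eps=0.01$ & $0.05$ & $0.10$ & $0.20$\\ \hline
Valid tests (total variation) & 0.025 & 0.125 & 0.251 & 0.507\\
Valid unbiased tests (Hellinger) & 0.284 & 0.641 & 0.918 & 1.336\\
$\U_k$ with $n_1=n_2$, lower bound & 0.283 & 0.636 & 0.906 & 1.298\\
$\U_k$ with $n_1=n_2$, upper bound & 0.284 & 0.649 & 0.945 & 1.429\\ \hline
\end{tabular}
\end{center}
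\end{table}

\section{Concluding Remarks}\label{S5}

A test for two normal means can be unbiased, consistent, and of level exactly $\alpha$ whatever values $k$ outliers take. The price is given by $\pi_k$ for a fixed number of outliers, by $\delta^2=2k$ for a growing but small proportion, and by the divergence (\ref{H}) for a positive fraction in the distribution-free randomized trial.

The optimal tests are benchmarks, and we do not recommend them for routine use. For $k\ge2$ they spend part of their level on samples that show no evidence of a difference. The practical conclusion is that a test with power near that of the $t$-test must either be conservative at the model or accept some inflation of its level under two outliers. We have not determined the exact boundary for fixed sample sizes and a positive fraction of outliers; Theorem \ref{T3} and Corollary \ref{C2} only enclose it.

\section*{References}
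\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

Basu, A., Mandal, A., Martin, N. and Pardo, L. (2015). Robust tests for the equality of two normal means based on the density power divergence. \emph{Metrika} 78, 611--634. arXiv:1403.1395.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5, 445--463.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Statist.} 10, 3752--3774.

Chor, B., Goldreich, O., H\aa stad, J., Friedman, J., Rudich, S. and Smolensky, R. (1985). The bit extraction problem or $t$-resilient functions. \emph{Proc. 26th FOCS}, 396--407.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

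He, X., Simpson, D. G. and Portnoy, S. L. (1990). Breakdown robustness of tests. \emph{J. Amer. Statist. Assoc.} 85, 446--452.

Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263.

Ke, T. and Avella Medina, M. (2026). The threshold breakdown point. arXiv:2605.04317.

Krein, M. G. and Nudel'man, A. A. (1977). \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society.

Lambert, D. (1985). Robust two-sample permutation tests. \emph{Ann. Statist.} 13, 606--625.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 165--179.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

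Lempert, L. (1981). La m\'etrique de Kobayashi et la repr\'esentation des domaines sur la boule. \emph{Bull. Soc. Math. France} 109, 427--474.

Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests. \emph{Statist. Sci.} 14, 355--369.

Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6, 1080--1094.

Siegenthaler, T. (1984). Correlation-immunity of nonlinear combining functions for cryptographic applications. \emph{IEEE Trans. Inform. Theory} 30, 776--780.

Simpson, D. G. (1989). Hellinger deviance tests: efficiency, breakdown points, and examples. \emph{J. Amer. Statist. Assoc.} 84, 107--113.

Tiet\"av\"ainen, A. (1990). An upper bound on the covering radius as a function of the dual distance. \emph{IEEE Trans. Inform. Theory} 36, 1472--1474.

Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

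Yohai, V. J. and Zamar, R. H. (2004). Robust nonparametric inference for the median. \emph{Ann. Statist.} 32, 1841--1857.

\endgroup

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{T1}:} Fix $\mu_2$ and $\sigma$, and let $D(\theta)=E\varphi-\alpha$ when $\mu_1=\theta$. The function $D$ is smooth and nonnegative, and $D(\mu_2)=0$. For $\theta\ne\mu_2$ the variables $h_i=E(\varphi\mid X_i)-\alpha$ lie in $[0,1]$ and have mean $D(\theta)$. Differentiating under the integral gives, for every $t\ge0$,
\[
|D'(\theta)|=\frac1{\sigma^2}\Big|\sum_{i=1}^{n_1}E\,h_i(X_i-\theta)\Big|
\le\frac{n_1}{\sigma}\big(tD+E|Z|\one\{|Z|>t\}\big)\le\frac{n_1}{\sigma}\big(tD+e^{-t^2/2}\big).
\]
Where $D>0$, take $t=\sqrt{2\log(1/D)}$. It follows that the derivative of $\sqrt{1+2\log(1/D)}$ is bounded by $2n_1/\sigma$ in absolute value. Hence a component of the open set $\{D>0\}$ cannot have a finite endpoint. Since $D(\mu_2)=0$, this set is empty. \hfill$\blacksquare$

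\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}:} \emph{The set $\C_k$.} Maximize $Ef(Z)Z^{2s+2}$ over $0\le f\le1$, subject to $E(f(Z)-\alpha)Z^{2j}=0$ for $0\le j\le s$. The constraints specify an interior point of the moment set, since $f=\alpha$ can be perturbed by any small bounded function. By the generalized Neyman--Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1), a maximizer then exists and equals $\one\{q(z^2)>0\}$ almost everywhere, for a monic polynomial $q$ of degree $s+1$.

If $q$ had at most $s$ sign changes on $(0,\infty)$, a polynomial $p$ of degree at most $s$ with the same signs would give $E(f(Z)-\alpha)p(Z^2)>0$, contrary to the constraints. So $q$ has distinct positive roots $c_0^2<\dots<c_s^2$. The odd moments in (\ref{mom}) vanish by symmetry. Put $m=2s+1$, so that $m\ge k$.

\emph{Part (a).} Fix $\sigma$ and $\mu=(n_1\mu_1+n_2\mu_2)/N$, and let $\delta$ vary. Let $P$ be the null distribution with parameters $(\mu,\sigma)$. The likelihood ratio with respect to $P$ is $e^{\delta Z-\delta^2/2}$, where $Z=\sqrt{n_1n_2/N}\,(\bar X-\bar Y)/\sigma$. Thus the power is $Ef(Z)e^{\delta Z-\delta^2/2}$ with $f(Z)=E_P(\varphi\mid Z)$.

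Since $Z^j$ is a sum of functions of at most $j$ observations, Lemma \ref{L1} gives $E(f(Z)-\alpha)Z^j=0$ for $j\le k$. If $k$ is even this also holds for $j=k+1$. Otherwise the power minus $\alpha$ would have a zero of odd order at $\delta=0$, contrary to (U). Hence $f-\alpha$ is orthogonal to all polynomials of degree at most $m$.

Let $p$, of degree at most $m$, interpolate $e^{\delta z}$ at the $m+1$ points $\pm c_i$. The interpolation remainder is
\[
e^{\delta z}-p(z)=\frac{\delta^{m+1}e^{\delta\xi(z)}}{(m+1)!}\prod_{i=0}^s(z^2-c_i^2)
\]
for some real $\xi(z)$. As $m+1$ is even, it is nonnegative on $\C_k$ and nonpositive elsewhere. Therefore
\[
E(\one_{\C_k}-f)(Z)\,e^{\delta Z}=E(\one_{\C_k}-f)(Z)\,\big(e^{\delta Z}-p(Z)\big)\ge0,
\]
which proves (a). We also record that
\begin{equation}\label{pos}
(\pi_k(u)-\alpha)/u^{m+1}>0\quad\text{for all real }u.
\end{equation}
For $u\ne0$ this is the last inequality with $f=\alpha$, which is strict. The value at $u=0$ is $E[(\one_{\C_k}(Z)-\alpha)\prod_i(Z^2-c_i^2)]/(m+1)!>0$.

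\emph{Block statistics.} We shall divide the data into disjoint blocks, each with $m_1$ of the $X$'s and $m_2$ of the $Y$'s, and discard the rest. Let $T_i$ be the signed $t$-statistic of block $i$, set to zero if its denominator vanishes. The $T_i$ are independent, also under a $k$-contamination, which affects at most $k$ of them. For a clean block, $T_i$ has the law of $(Z+\lambda)/S$. Here $\lambda=\Delta\sqrt{m_1m_2/(m_1+m_2)}$, and $S>0$ is independent of $Z$ and tends to one in probability as the block grows. So $T_i$ has a known symmetric law under $H_0$ and is stochastically increasing in $\lambda$.

\emph{Part (b): construction.} Use $n=\lfloor\sqrt{\min(n_1,n_2)}\rfloor$ blocks with $m_i=\lfloor n_i/n\rfloor$. Then $u=\sqrt n\,\lambda$ equals $\delta$ times a factor that tends to one. Fix $\eta\in(0,1)$ and an odd nondecreasing step function $h$, constant on nondegenerate intervals $I_1,\dots,I_d$ that partition $\mathbb R$, with $Eh(Z)^2=1$. The number $\kappa=EZh(Z)>0$ can be made arbitrarily close to one. Let $p_j(\lambda)=P(T_1\in I_j)$, and put
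\[
G_n=n^{-1/2}\sum_{i=1}^n\big(\one\{T_i\in I_j\}-p_j(0)\big)_{j<d},\qquad S_n=n^{-1/2}\sum_{i=1}^nh(T_i).
\]
Note that $S_n$ is a fixed linear function of $G_n$. With $f=\alpha+(1-\eta)(\one_{\C_k}-\alpha)$, define
\[
\varphi=f(S_n)-\one\{\|G_n\|\le1\}\,q_n(G_n),
\]
where the polynomial $q_n$ of degree at most $m$ is chosen so that
\begin{equation}\label{orth}
E_{H_0}(\varphi-\alpha)p(G_n)=0\quad\text{for all polynomials $p$ of degree at most }m.
\end{equation}

Under $H_0$, $G_n$ converges in law, with all its moments bounded, to a nondegenerate normal vector $G$. The matrix of the linear system (\ref{orth}) therefore tends to a positive definite Gram matrix. The limit of $S_n$ is a standard normal linear function of $G$, and the conditional expectation of $p(G)$ given this limit is a polynomial of degree at most $m$. So (\ref{mom}) gives $E(f(S_n)-\alpha)p(G_n)\to0$. Hence $q_n$ exists for large $n$ and its coefficients tend to zero. Consequently $\sup|\varphi-f(S_n)|\to0$, and eventually $0\le\varphi\le1$.

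\emph{Level.} Under $H_0$, the conditional probability given $G_n$ that $l\le m$ specified blocks fall in specified intervals is a product of falling factorials of the interval counts, divided by a constant. It is a polynomial of degree $l$ in $G_n$. By (\ref{orth}), the expectation of $\varphi$ is $\alpha$ whatever the intervals of any $m$ blocks are. This proves (V), with equality.

\emph{Power.} The representation $(Z+\lambda)/S$ shows that $p_j$ is entire, with $|p_j(\lambda)|\le e^{|\lambda|^2/2}$. It converges locally uniformly to its normal counterpart. The central limit theorem then shows that $S_n$ converges in law to $\mathcal N(\kappa u_*,1)$ when $u\to u_*\in\mathbb R$. By monotonicity, $|S_n|\to\infty$ in probability when $|u|\to\infty$. Outliers change $S_n$ by at most $2k\max|h|/\sqrt n$. Arguing along subsequences, we obtain
\begin{equation}\label{lim}
E\varphi-\big\{\alpha+(1-\eta)(\pi_k(\kappa\delta)-\alpha)\big\}\to0,
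\end{equation}
uniformly over the parameters and the $k$-contaminations.

\emph{Unbiasedness.} The uncontaminated power $\beta_n(u)$ is a polynomial in the $p_j(u/\sqrt n)$, and hence is entire. The $p_j(0)$ are bounded away from zero. So for small complex $\lambda$ we have $|p_j(\lambda)|=\operatorname{Re}p_j(\lambda)+O(|\lambda|^2)$, uniformly in $n$. Since $\sum_jp_j=1$, the bound
\[
|\beta_n(u)|\le\Big(\sum_j|p_j(u/\sqrt n)|\Big)^n\le\big(1+O(|u|^2/n)\big)^n
\]
holds on compact subsets of $\mathbb C$. By Vitali's theorem, $\beta_n(u)-\alpha$ converges locally uniformly to $(1-\eta)(\pi_k(\kappa u)-\alpha)$.

The $l$th derivative at $u=0$ of the likelihood ratio of the intervals is a sum of functions of at most $l$ blocks. Hence $\beta_n-\alpha$ has a zero of order at least $m+1$ at the origin. By the maximum principle the locally uniform convergence persists after division by $u^{m+1}$. In view of (\ref{pos}), for each $u_0$ we eventually have $\beta_n\ge\alpha$ on $[-u_0,u_0]$. For $|u|\ge u_0$, monotonicity gives
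\[
\beta_n(u)\ge\big(1-\eta(1-\alpha)\big)P(Z+\kappa u_0>c_s)-o(1)
\]
uniformly in $u$. This exceeds $\alpha$ if $u_0$ and $n$ are large. Thus $\varphi\in\U_k$ for all large $n$.

Finally, $\pi_k$ is continuous with limit one at $\pm\infty$, so $\sup_\delta|\pi_k(\kappa\delta)-\pi_k(\delta)|\to0$ as $\kappa\to1$. Letting $\eta\to0$ and $\kappa\to1$ sufficiently slowly in (\ref{lim}) completes the proof. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{L2}:} Suppose first that $\psi_i^2=dQ_i/dP_i$ for all $i$, so that $D_i\in\{0,2\}$. Put $\rho_i=E_{P_i}\psi_i$ and expand
\[
\psi=\prod_i\psi_i=\sum_J\psi_J,\qquad\psi_J=\prod_{i\in J}(\psi_i-\rho_i)\prod_{i\notin J}\rho_i .
\]
The terms are orthogonal in $L^2(P)$, and $\|\psi_J\|^2$ is the probability that $\{i:D_i=2\}=J$. Let $\tau=\Pr(\sum D_i>k)$, which we may assume to be less than one, and put
\[
\bar\psi=(1-\tau)^{-1/2}\sum_{2|J|\le k}\psi_J .
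\]
Then $\|\bar\psi\|=1$ and $\langle\psi,\bar\psi\rangle=\sqrt{1-\tau}$. The density $\bar\psi^2$ is a sum of integrable functions of at most $k$ observations, so $E_P\varphi\bar\psi^2=\alpha$. Hence
\[
|E_Q\varphi-\alpha|\le\tfrac12E_P|\psi^2-\bar\psi^2|\le\tfrac12\|\psi-\bar\psi\|\,\|\psi+\bar\psi\|=\sqrt\tau .
\]

In general write $Q_i=\psi_i^2P_i+Q_i'$, and regard $Q_i$ as a mixture of these two parts. The set $J$ of observations drawn from the second part has the law of $\{i:D_i=1\}$. Condition on $J$ and on the values of those observations. If $|J|\le k$, Fubini's theorem and $Q_i'\ll P_i$ show that, almost surely, $\varphi$ is $(k-|J|)$-exact as a function of the remaining observations. These have densities $\psi_i^2/E_{P_i}\psi_i^2$. By the first case, the conditional power differs from $\alpha$ by at most $\Pr(\sum D_i>k\mid J)^{1/2}$. The same bound is trivial if $|J|>k$. Averaging and Jensen's inequality finish the proof. \hfill$\blacksquare$

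\bigskip
\noindent\textbf{Proof of Lemma \ref{L3}:} (a) By independence,
\[
\sum_j(Ea_j)z^j=\prod_iE\,\frac{z+b_i}{1+b_iz}.
\]
The $i$th factor equals $Eb_i$ at $z=0$, so at least $n-s$ factors vanish there. Thus $Ea_j=0$ for $j<n-s$, and only these coefficients enter $W$.

(b) At $z=e^{i\theta}$ the factor with score $b$ equals $e^{i\omega(\theta)}$, where $\omega(0)=0$ and
\[
\omega'(\theta)=\frac{1-b^2}{1+b^2+2b\cos\theta}=1-g(b)+O(\theta^2),
\]
uniformly in $|b|\le b_*$ and $\theta\in\mathbb R$. Multiplying the factors gives
\begin{equation}\label{phase}
\big|e^{in\theta}B(e^{-i\theta})-e^{i\Gamma\theta}\big|\le C'n|\theta|^3 .
\end{equation}
Write $\chi'(y)=\int e^{iy\theta}\nu(\theta)\,d\theta$, where $\nu$ decreases rapidly. Then
\[
\chi(y)-\chi(y_0)=\int(e^{iy\theta}-e^{iy_0\theta})\frac{\nu(\theta)}{i\theta}\,d\theta .
\]
Take $y=(n-j-s)/v$ and $y_0=(\Gamma-s)/v$, multiply by $a_j$, and sum over $j$. The $a_j$ decay geometrically and $\sum a_j=B(1)=1$. Hence
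\[
W-\chi(y_0)=\int e^{-is\theta/v}\big\{e^{in\theta/v}B(e^{-i\theta/v})-e^{i\Gamma\theta/v}\big\}\frac{\nu(\theta)}{i\theta}\,d\theta .
\]
By (\ref{phase}) its modulus is at most $C'nv^{-3}\int\theta^2|\nu(\theta)|\,d\theta$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}:} (a) Use Lemmas \ref{L1} and \ref{L2}, with $P$ as in the proof of Theorem \ref{T2}(a) and $\psi_i^2=dQ_i/dP_i$. Then $\Pr(D_i=0)=e^{-l_i}$, where $l_i=(E_QV_i-\mu)^2/(4\sigma^2)$ and $\sum l_i=\delta^2/4$. Each $D_i/2$ is stochastically smaller than a Poisson$(l_i)$ variable, which gives the bound. The limit follows from Chebyshev's inequality.

(b) \emph{Constants.} Let $h(t)=\max(-K,\min(t,K))$. As $\lambda\to0$,
\[
E\big[1-e^{-\lambda h(Z+\lambda)}\big]=\lambda^2\big\{P(|Z|\le K)-\tfrac12Eh(Z)^2\big\}+O(|\lambda|^3).
\]
The expression in braces tends to $1/2$ as $K\to\infty$. For an integer $\Lambda$ put $\lambda_0=\sqrt{(1+\eta/4)/\Lambda}$. Choose first $K$ and then $\Lambda$ so large that
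\begin{equation}\label{const}
\Lambda\,E\big[1-e^{-\lambda_0h(Z+\lambda_0)}\big]>\frac12+\frac\eta{10},\qquad2\sinh(\lambda_0K)\le\frac\eta{40}.
\end{equation}
Form two groups of $n=\Lambda k$ blocks, with $m_i=\lfloor n_i/(2n)\rfloor\ge(1-2\Lambda\eps_0)n_i/(2n)$. Choose $\eps_0$ so small that $\delta^2\ge(2+\eta)k$ implies $|\lambda|\ge\lambda_0$, and that the blocks are large enough for the first inequality in (\ref{const}) to hold with $(Z+\lambda_0)/S$ in place of $Z+\lambda_0$.

\emph{The test.} Let $b_i=\tanh(\lambda_0h(T_i)/2)$, so that $g(b_i)=1-e^{-\lambda_0h(T_i)}$. Take $v=\eta k/20$ in (\ref{W}), and let $W'$ and $W''$ be the values of $W(b)+W(-b)$ in the two groups. Since $g(x)+g(-x)\le0$, at most one of $\Gamma(b)$ and $\Gamma(-b)$ exceeds $s$. By Lemma \ref{L3}(b), $W'$ and $W''$ always lie in $[-\zeta,1+\zeta]$ for a constant $\zeta=O(k^{-2})$. Once $\zeta\le\alpha$, the function
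\begin{equation}\label{test}
\varphi=\alpha+\frac{1-\alpha}{(1+\zeta)^2}\,W'W''
\end{equation}
takes values in $[0,1]$.

Under a contaminated null, the scores of clean blocks have mean zero, and one of the groups has at most $s$ contaminated blocks. Lemma \ref{L3}(a) and independence give $E\varphi=\alpha$. Under an uncontaminated alternative, $EW'W''=(EW')^2\ge0$. (Obtaining unbiasedness from a square is an idea found in Lehmann, 1951.) Hence $\varphi\in\U_k$.

\emph{Power.} By symmetry let $\lambda\ge\lambda_0$. Monotonicity and (\ref{const}) give $E\Gamma(b)\ge k(1/2+\eta/10)$ in each clean group, and the variance is $O(k)$. So with probability tending to one uniformly, $\Gamma(b)\ge k(1/2+3\eta/40)$ in both groups. By (\ref{const}), outliers lower $\Gamma(b)$ by at most $k\eta/40$, which leaves $\Gamma(b)\ge s+v$. On this event $W',W''\ge1-\zeta$, and $\varphi=1-O(\zeta)$. \hfill$\blacksquare$

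\bigskip
\noindent\textbf{Proof of Theorem \ref{T4}:} (a) We first show that $\HH_w(Q)<\eps$ implies $E_{Q^N}\varphi_N\to\alpha$. Let $M$ be the law of $U$ under $Q$, and let $q_j(u)=Q(A=j\mid U=u)$. Let $t=t(u)\in[0,2]$ be the largest root of
\[
t=2\sum_jw_j\min\big(\sqrt{q_j/w_j},\,t\big),
\]
and put $y_j=\min(\sqrt{q_j/w_j},t)$.

Where $t>0$, set $b(j,u)=2y_j/t-1$. Where $t=0$, one arm $j$ has $q_j=1$ and $w_j<1/2$. There we set $b=1$ in that arm and $b=-w_j/(1-w_j)$ in the other. This function $b$ is admissible in (\ref{H}). If $q_j>0$, then either $y_j=t$ and $b(j,u)=1$, or $q_j=w_jy_j^2$. In both cases $q_j\{1-g(b(j,u))\}=w_jy_j(t-y_j)$. Summing over $j$ and integrating, we get
\begin{equation}\label{dual}
\HH_w(Q)\ge1+\int\sum_jw_jy_j^2\,dM-\frac c2,\qquad c=\int t^2\,dM .
\end{equation}
Since $\HH_w(Q)<1$, we have $0<c\le4$.

For small $\xi>0$, let $P$ be the null law under which $U$ has density $f_0=(1-\xi)t^2/c+\xi$ with respect to $M$. Put $\psi(j,u)=y_j/\sqrt{f_0}$. Then $Q\ll P$, $dQ/dP\ge\psi^2$, and
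\[
E_P\psi^2=\int\sum_jw_jy_j^2\,dM,\qquad E_P\psi=\frac12\int t\sqrt{f_0}\,dM\ge\frac12\sqrt{(1-\xi)c}.
\]
By (\ref{dual}), the variables of Lemma \ref{L2} satisfy
\[
ED_i=1+E_P\psi^2-2(E_P\psi)^2\le\HH_w(Q)+2\xi<\eps .
\]
Lemmas \ref{L1} and \ref{L2} and the law of large numbers prove the claim. This settles the case $\eps'=0$.

If $\eps'>0$, convexity provides $\eps''<\eps'$ and $R$ such that $Q'=(1-\eps'')Q+\eps''R$ has $\HH_w(Q')<\eps$. A sample from $Q'$ is a mixture of contaminations of $Q^N$, with at most $k'$ outliers with probability tending to one. Hence $\beta_N(Q,\eps')\le E_{Q'^N}\varphi_N+o(1)\to\alpha$.

(b) \emph{The test.} The admissible functions in (\ref{H}) are $b_x(1,u)=w_2x(u)$, $b_x(2,u)=-w_1x(u)$, where $|x|\le x_*=1/\max(w_1,w_2)$. Write $g_x=g(b_x)$. Enumerate as $x_1,x_2,\dots$ the step functions with finitely many rational breakpoints and rational values in $(-x_*,x_*)$. Each $g_{x_l}$ is bounded.

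Split the indices at random into two groups of size $n=\lfloor(N-\sqrt N)/2\rfloor$ and a pilot set, which has at least $\sqrt N$ elements. Among $l\le L_N$, choose the first index that maximizes the pilot mean of $g_{x_l}$. With the corresponding scores and $v=\sqrt N$, let $W'$ and $W''$ be the values of $W$ in the two groups. Define $\varphi_N$ by (\ref{test}) with $\zeta=1/L_N$, averaged over the splits.

Here $L_N\to\infty$ is chosen so slowly that two conditions hold for large $N$. First, the error in Lemma \ref{L3}(b) is at most $\zeta\le\alpha$ for every $l\le L_N$. Second, for every fixed data set, with probability at least $1-\zeta$ over the split, the three partial means of every $g_{x_l}$ with $l\le L_N$ are within $\zeta$ of its full sample mean. The second condition can be met by Chebyshev's inequality for sampling without replacement. For the finitely many remaining $N$ put $\varphi_N=\alpha$.

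Condition on the split and on the pilot observations. As in the proof of Theorem \ref{T3}, $E\varphi_N=\alpha$ under every $k$-contaminated null, and $E\varphi_N\ge\alpha$ under every $Q^N$.

\emph{Power.} Suppose that, for some fixed $l$ and $\xi>0$, the full sample mean of $g_{x_l}$ is at least $\eps+\xi$. Then with probability at least $1-\zeta$ over the split, $\Gamma/n\ge\eps+\xi-3\zeta$ in both groups. Since $(s+v)/n\to\eps$, Lemma \ref{L3}(b) shows that $\varphi_N\to1$ uniformly over such data sets. By the law of large numbers for the clean observations, it remains to find $l$ with
\begin{equation}\label{goal}
(1-\eps')E_Qg_{x_l}+\eps'\inf g_{x_l}>\eps .
\end{equation}

Choose $\theta\in(0,1)$ with $\theta\HH_w(Q;\eps')>\eps$. Let $\mathcal X$ be the weakly compact convex set of $x\in L^2(M)$ with $|x|\le\theta x_*$. Let $\mathcal R$ be the convex set of laws whose response marginal is dominated by $M$. The function
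\[
F(x,R)=(1-\eps')E_Qg_x+\eps'E_Rg_x
\]
is affine in $R$. In $x$ it is concave and, by bounded convergence, norm continuous, so it is weakly upper semicontinuous. Under these conditions the minimax theorem of Fan (1953) allows the maximum over $\mathcal X$ and the infimum over $\mathcal R$ to be exchanged. Concavity and $g(0)=0$ give $g_{\theta x}\ge\theta g_x$. Therefore
\[
\max_{\mathcal X}\inf_{\mathcal R}F=\inf_{\mathcal R}\max_{\mathcal X}F\ge\theta\HH_w(Q;\eps')>\eps .
\]
A maximizer $x$ thus satisfies (\ref{goal}), with the infimum replaced by the $M$-essential infimum over both arms. Approximate $x$ in $L^2(M)$ by functions $x_l$ whose values lie arbitrarily close to the interval between the essential infimum and supremum of $x$. A close enough approximation satisfies (\ref{goal}). \hfill$\blacksquare$

\end{document}
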